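# Entropy Has a Price: The Sample Complexity of Bounded-Rational RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-rational reinforcement learning subtracts from the return $\lambda$ times the entropy of a controller's representations, pooled over an episode of length $T$. Its statistical justification has so far been local, and whether a good low-entropy controller can be found was left open. We determine how much experience is needed to compete with the global optimum of this objective, in arbitrary partially observed environments with finite alphabets and with no limit on the size of the encoder. When noise passes through the recurrence, the empirical objective is a lower confidence bound on the true return of all controllers at once. With $N$ replayable scenarios, the sharp weight is $\lambda\sim 2T\log|\mathcal X|/(\log N)^2$. We exhibit tasks in which the penalty equals the return that every learner must lose, so that optimal learners choose a predictable regime exactly when the objective does. With ordinary online episodes, $\exp\Theta(T/(\lambda\log T))$ episodes are necessary and sufficient. For discrete deterministic memory we find the leading constant, which is proportional to the geometric mean of $\log|\mathcal A|$ and $\log(|\mathcal A||\mathcal X|)$.

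## 1 Introduction

Maximizing return in a general history-dependent task takes a number of episodes exponential in the horizon. Anonymous (2027) proposes that an agent with limited experience should instead trade return against the entropy of the representations it visits. That paper bounds the cost of evaluating small changes to a controller that already has low entropy. It names the discovery of such a controller as an open problem, and it leaves the weight on entropy as a free parameter.

A global theory faces two obstacles. First, the encoder is learned, and it may memorize the training data while emitting a simple output. Second, the penalty is an average over time, so a controller can be very complex for a short part of the episode at almost no cost.

The first obstacle disappears when the recurrence reads the noisy representation. To memorize a long input, the controller must then carry it through the channel that is being penalized. The second obstacle sets the sample complexity. Information from the environment enters memory one observation at a time and leaves it one action at a time, so a burst of complexity has a minimum duration.

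We make three contributions. First, we prove that the empirical bounded-rational objective certifies return uniformly over all recurrent controllers, and we find the sharp relation between $\lambda$ and the sample size. Second, we show that finite samples can force the behavior this objective prescribes. Third, we answer the discovery question in the minimax sense: we give an exploration policy, and a matching lower bound that holds for every learning algorithm.

## 2 Related Work

**Bounded rationality and predictable behavior.** Ortega et al. (2015) charge decisions for the information they process, and Berseth et al. (2021) reward unsurprising observations. The pooled objective and the term *entropy resistance* come from Anonymous (2027). Its upper bound assumes a tail condition and nearby candidates, and its lower bound concerns one estimator. Our bounds have none of these restrictions.

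**Information and generalization.** Information in a single representation does not control a learned encoder (Hafez-Kolahi et al., 2020); Proposition 4.1(a) is a recurrent instance of this. Existing remedies add the information between encoder and sample (Kawaguchi et al., 2023), or describe training and test representations jointly (Sefidgaran et al., 2023). Maass & Orponen (1998) showed that analog noise reduces recurrent networks to finite automata. Fathollah Pour & Ashtiani (2023) bound the sample complexity of noisy recurrent networks by their number of weights. Our bound involves neither weights nor dimension. It uses the Poisson functional representation (Li & El Gamal, 2018; Li & Anantharam, 2021). Banerjee & Montúfar (2021) applied such channel simulation to the learning algorithm, whereas we apply it to each memory update.

**Policy search.** Replayable scenarios are due to Kearns et al. (1999) and Ng & Jordan (2000). Peshkin & Shelton (2002) select policies using likelihood ratios. Jia et al. (2023) and Li et al. (2026) analyze finite classes of deterministic Markov policies through their spanning capacity. Our class contains every history-dependent policy, and which controllers are simple depends on the unknown environment.

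**Universal coding.** Our explorers are universal codes for action sequences, in the tradition of Ziv & Lempel (1978) and Feder et al. (1992). The blocking argument of Lemma D.1 adapts their comparison with finite-state machines. Theorem 7.2 needs a different, path-dependent parsing to reach the sharp constant. Lemma D.2 is a sequential form of soft covering (Wyner, 1975).

## 3 Preliminaries

At each time $t=0,\dots,T-1$, the environment emits $X_t\in\mathcal X$ and the agent chooses $A_t\in\mathcal A$. After the resulting trajectory $\tau$, a return $G\in[0,1]$ is revealed. The laws of the observations and of $G$ may depend arbitrarily on the past. Both alphabets are finite, with at least two letters. Logarithms are natural, and

$$\alpha=\log|\mathcal A|,\qquad \chi=\log|\mathcal X|,\qquad \beta=\alpha+\chi,\qquad L=\log T.$$

For a policy $\pi$, let $\pi[\tau]$ be the product of its action probabilities along $\tau$. Let $P_\pi$ be its trajectory law and $J(\pi)$ its expected return.

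An **online** learner runs $N$ episodes with adaptively chosen policies. A **replay** learner receives $N$ independent *scenarios*. A scenario is the deterministic environment obtained by fixing a simulator's random seed, and it can be replayed with any actions. Replay covers training on $N$ generated levels and learning from $N$ labeled sequences. A replay learner can simulate an online one.

## 4 The Bounded-Rational Objective

A controller $w$ consists of a memory update $Q$ and a head $\rho$:

$$S_t=(Y_{t-1},A_{t-1},X_t),\qquad Y_t\sim Q(\cdot\mid S_t),\qquad A_t\sim\rho(\cdot\mid Y_t).$$

Here $Y_{-1}$ and $A_{-1}$ are start symbols. We assume only that the memory space is standard Borel and that the laws $Q(\cdot\mid s)$ have densities with respect to one $\sigma$-finite measure. For an independent uniform time $U$, define

$$C(w)=I(S_U;Y_U),\qquad F_\lambda(w)=J(w)-\lambda C(w).$$

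Equivalently, $C(w)=\inf_q C_q(w)$, where $q$ ranges over *reference laws* with strictly positive density and

$$C_q(w)=\frac1T\sum_t\mathbb E\,D_{\rm KL}\big(Q(\cdot\mid S_t)\,\|\,q\big).$$

Write $r_s=dQ(\cdot\mid s)/dq$ and $\iota_t=\log r_{S_t}(Y_t)$.

We consider three classes.

- **All controllers**, as just defined.
- **Gaussian controllers** have $Y_t=f(S_t)+\sigma\xi_t$, with standard Gaussian noise $\xi_t$, any dimension, and any bounded measurable $f$. Then $C(w)=h(Y_U)-h(\sigma\xi)$, where $h$ is differential entropy. This is the normalized penalty of Anonymous (2027).
- **Discrete unifilar controllers** have $Y_t=f(S_t)$ in a countable set. Then $C(w)$ is the Shannon entropy of $Y_U$.

For a class $\mathcal W$, let $N_{\rm rep}$ and $N_{\rm on}$ be the least $N$ for which a replay or online learner outputs a policy $\hat\pi$ satisfying

$$\mathbb E\,J(\hat\pi)\ \ge\ \sup_{w\in\mathcal W}F_\lambda(w)-\varepsilon\qquad\text{in every environment.}\tag{1}$$

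This is the oracle inequality of structural risk minimization. Unless stated otherwise, limits take $T\to\infty$ with the alphabets, $\lambda>0$ and $\varepsilon\in(0,1)$ fixed.

Gaussian controllers differ from the architecture of Anonymous (2027) in two respects. The recurrence reads the noisy representation, and the head is not given $t$. Without these changes, learning remains exponential in $T$.

**Proposition 4.1 (Unpenalized memory defeats the objective).**

*(a) If noise enters only the head, and $C$ measures that noisy readout, then $\log N_{\rm rep}\ge(1-o(1))\chi T$.*

*(b) If the head may depend on $t$, then $\log N_{\rm on}\ge\alpha T-O(1)$.*

## 5 Statistical Justification

Given $N$ scenarios, let $\widehat J$ and $\widehat C$ be the return and complexity in the environment that picks one of them uniformly. Hats on other quantities have the same meaning.

**Theorem 5.1 (The objective certifies return).** *For any $T,N\ge1$, $\lambda>0$ and $\delta\in(0,1)$, put*

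$$\ell=\sqrt{2\chi T/\lambda},\qquad M=\big\lceil 6(1+\log TN)(1+\ell/\chi)e^{\ell}\big\rceil,$$

$$\Delta=\frac1N+\sqrt{\frac{TM\big(|\mathcal X|\log(M+1)+\alpha\big)+\log(1/\delta)}{2N}}.$$

*With probability at least $1-\delta$, every controller satisfies*

$$J(w)\ \ge\ \widehat J(w)-\lambda\widehat C(w)-\Delta.\tag{2}$$

*On the same event, $\lambda\widehat C(w)$ may be replaced by $Te^{-\ell}\widehat V_q(w)$ for any reference law $q$, where $V_q(w)=T^{-1}\sum_t\mathbb E e^{\iota_t}$.*

Both the controller and the reference law may be fitted to the data. The proof, in Appendix A, also permits updates and heads that depend on time.

**Why a square root appears.** With its noise fixed in a suitable way, a controller is a deterministic automaton. A sample of size $N$ can validate about $N$ of its states. Reaching other states requires holding about $\log N$ nats, acquired at $\chi$ nats per step. The information held during this build-up sums to $(\log N)^2/(2\chi)$, and the penalty charges for all of it.

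**Theorem 5.2 (Sample complexity with replay).** *For each of the three classes,*

$$\log N_{\rm rep}=(1+o(1))\sqrt{\frac{2(1-\varepsilon)\,T\log|\mathcal X|}{\lambda}}.$$

*Maximizing the empirical bounded-rational objective, with a suitably chosen weight, attains this exponent.*

Taking $\varepsilon$ small shows that the relation $\lambda\sim2\chi T/(\log N)^2$ given by (2) is sharp, including its constant.

**Light tails give polynomial bounds.** The tail condition of Anonymous (2027) implies $V_q(w)=e^{O(C(w)+1)}$. Choose $e^\ell=2TV/\varepsilon$ and maximize the second form of (2) over $(w,q)$. Since $\mathbb E\widehat V_q=V_q$, this learner competes to accuracy $\varepsilon$ with all controllers having $V_q\le V$, using $\widetilde O(T^2V/\varepsilon^3)$ scenarios.

## 6 Entropy Resistance

A valid penalty could still be too cautious. The following tasks show that this one can equal the return that limited experience costs.

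**Lookup tasks.** The first action selects a regime. The *calm* regime has constant observations and return $J_0$. In the *open* regime, the next observation announces whether there is a query, which happens with probability $p$. Without a query, the return is one. A query presents $n$ uniform observations. Its return is one if the following $k=\lceil\log T\rceil$ actions spell the corresponding entry of an unknown table $\theta:\mathcal X^n\to\mathcal A^k$, and zero otherwise. All remaining observations are constant.

When $J_0<1$, a return-optimal policy always chooses the open regime and earns one.

**Theorem 6.1 (Finite samples force the bounded-rational choice).** *Fix $\lambda>0$ and $p,J_0\in(0,1)$. Let $N=\lceil T^3e^\ell\rceil$ and $n=\lceil\log(TN)/\chi\rceil$, and draw $\theta$ uniformly. Averaged over $\theta$, both $\sup_wF_\lambda(w)$ and the best return achievable from $N$ scenarios equal*

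$$\max\{J_0,\,1-p\}+o(1).$$

*Consider any learner, or any choice of controllers $w_\theta$, that attains the respective value up to $o(1)$. Its probability of selecting the calm regime tends to one if $J_0>1-p$, and to zero if $J_0<1-p$.*

An agent that knows $\theta$ and pays for entropy therefore makes the same choice as an agent that cares only about return and must learn $\theta$. The proof is in Appendix B.

## 7 Discovering Bounded-Rational Policies

An online learner must also find rewarding behavior, which costs much more than generalizing it.

**Theorem 7.1 (Sample complexity of discovery).** *For discrete unifilar controllers,*

$$\log N_{\rm on}=(1+o(1))\,(1-\varepsilon)\sqrt{\log|\mathcal A|\cdot\log(|\mathcal A||\mathcal X|)}\;\frac{T}{\lambda\log T}.$$

*For Gaussian controllers and for all controllers, the same lower bound holds, and*

$$\log N_{\rm on}\le(1+o(1))\,(1-\varepsilon)\log(|\mathcal A||\mathcal X|)\,\frac{T}{\lambda\log T}.$$

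**Corollary 7.1 (Threshold for subexponential learning).** *Let $\lambda$ depend on $T$. For each of the three classes, $\log N_{\rm on}=o(T)$ if and only if $\lambda\log T\to\infty$.*

**The learner.** It collects every episode with one policy $\mu$, chosen without knowledge of the environment. It then returns the member of a fixed finite class $\Pi$ that maximizes

$$\frac1N\sum_{i=1}^N\min\Big\{\kappa,\frac{\pi[\tau_i]}{\mu[\tau_i]}\Big\}\,G_i.\tag{3}$$

Appendix D specifies $\Pi$ and $\kappa$. The main step is to construct $\mu$.

**Theorem 7.2 (A universal explorer).** *There is a policy $\mu$, depending only on $T$ and the alphabets, with the following property. For every discrete unifilar controller $w$, reference law $q$, and trajectory $\tau$ with $w[\tau]>0$ and memory states $y_0,\dots,y_{T-1}$,*

$$\log\frac{w[\tau]}{\mu[\tau]}\le(1+o(1))\frac{\sqrt{\alpha\beta}}{\log T}\sum_t\log\frac1{q(y_t)}+O\Big(\frac{T}{\log^2T}\Big).$$

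*The error terms are uniform in $w$, $q$ and $\tau$.*

**Why a geometric mean appears.** The explorer can afford to guess the rules for nearly $T$ states. To escape these, a controller must accumulate $L$ nats from observations and its own random actions. It does so at rate $\beta$, for a total entropy of $L^2/(2\beta)$. It can then look up a secret of $v$ nats. It must hold that secret while playing it out at rate $\alpha$, which adds $v^2/(2\alpha)$. The largest ratio of secret to entropy is $\sqrt{\alpha\beta}/L$. Appendix C proves that no trajectory does better, and Appendix E builds a task that attains this ratio.

## 8 Discussion and Conclusion

When the penalty covers all of a controller's memory, pooled representation entropy supports a global learning guarantee with no further capacity control. The right weight depends on how experience is collected. It is of order $T/(\log N)^2$ with replay and $T/(\log T\log N)$ online. The penalty lowers the worst-case cost of generalization far more than that of exploration.

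**Limitations.** For noisy memory, our online constants differ by a factor $\sqrt{\beta/\alpha}$, which is $\sqrt2$ for binary alphabets. We do not know which is correct. The exponents are asymptotic, worst-case, and proved for finite alphabets. Guarantee (1) concerns the return of the learned policy and does not bound its complexity. Our learners are not computationally efficient, and the upper bounds do not analyze gradient-based training.

## A Uniform Generalization

We use three facts throughout.

**Information tails.** If $\iota=\log(dP/dP')$, then

$$\mathbb E_P(\iota-1)_+\le D_{\rm KL}(P\|P'),\qquad P\{\iota>u\}\le \frac{D_{\rm KL}(P\|P')}{u-1}\quad(u>1).\tag{4}$$

To see this, integrate $r(\log r-1)_+\le r\log r-r+1$ under $P'$ and apply Markov's inequality.

**Rounding.** Every distribution $p$ on $k$ points has a *rounding* $\tilde p\ge p/(1+T^{-2})$, a distribution whose entries are multiples of $1/(k(T^2+1))$. Round each entry of $kT^2p$ up to an integer and assign the remaining mass arbitrarily. Then ${\rm TV}(p,\tilde p)\le T^{-2}$, and there are $\exp O(k\log(kT))$ rounded distributions.

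**Poisson representation** (Li & Anantharam, 2021, Definition 1 and Lemma 3 of the arXiv version). Let $(\bar Y_k,W_k)$, with $W_1<W_2<\cdots$, be a Poisson process of intensity $q\times{\rm Lebesgue}$ with $W_k>0$. For a law with density $r$ relative to $q$, let $K$ minimize $W_k/r(\bar Y_k)$. Then $\bar Y_K$ has that law, and

$$\Pr\{K>k\mid\bar Y_K\}\le\Big(1-\frac1{1+r(\bar Y_K)}\Big)^k.\tag{5}$$

*Proof of Theorem 5.1.* **A fixed finite class.** A *program* starts at label 1 and has $M$ labels at each of the $T$ times. At each time, the previous label and the new observation determine either the next label or an abort. The time and label determine the action. The program's score on a scenario is its return, or zero if it aborts.

There are at most $((M+1)^{|\mathcal X|}|\mathcal A|)^{TM}$ programs. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every program's expected score is at least its empirical score minus $(\Delta-1/N)$. Fix a sample in this event, and then any $w$ and $q$.

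**Fixing the noise.** Let $\omega$ consist of an independent Poisson process and an independent uniform variable for each time. Use the former to sample $Y_t$, with index $K_t$, and the latter to sample $A_t$. Averaging over $\omega$ reproduces $w$ in every scenario. Given $\omega$, the index $K_t$ is a function of $(t,K_{t-1},X_t)$, and $A_t$ is a function of $(t,K_t)$. Set $K_{-1}=1$.

Put $D=1+\log TN$. Let $E$ be the event that $K_t\le D(1+e^{\iota_t})$ for all $t$. By (5), $E$ fails with probability at most $Te^{-(D-1)}=1/N$ in every scenario.

**Truncation.** Given $\omega$, *retain* an index at time $t$ if, for some integer $0\le j\le\min\{t+1,\ell/\chi\}$, a string of $j$ observations leads to it from an index at time $t-j$ that is at most $6De^{\ell-j\chi}$. Each $j$ contributes at most $6De^\ell$ indices, so at most $M$ are retained at each time. Aborting on all other indices gives a program.

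Suppose $E$ holds and $K_t$ is not retained. Then $t+1>\ell/\chi$, since otherwise $j=t+1$ would retain it. For every integer $0\le j\le\ell/\chi$,

$$D(1+e^{\iota_{t-j}})\ge K_{t-j}>6De^{\ell-j\chi},$$

and so $\iota_{t-j}-1>\ell-j\chi$. Consequently,

$$\sum_s(\iota_s-1)_+\ge\sum_{j\ge0}(\ell-j\chi)_+\ge\frac{\ell^2}{2\chi}=\frac T\lambda.$$

By (4) and Markov's inequality, the abort probability over $\omega$ and a uniform training scenario is at most $1/N+\lambda\widehat C_q(w)$. The case $j=0$ gives $\iota_t>\ell$, so this probability is also at most $1/N+Te^{-\ell}\widehat V_q(w)$.

Now average the program inequality over $\omega$. The expected score averages to at most $J(w)$. The empirical score averages to at least $\widehat J(w)$ minus the abort probability. Taking the infimum over $q$ gives (2). □

*Proof of the upper bound in Theorem 5.2.* Take $N=\lceil T^3e^\ell\rceil$ and $\delta=1/T$. Then $M=O(Te^\ell)$ and $\Delta=O(T^{-1/4})$. Let $\hat w$ maximize $\widehat J-\lambda\widehat C$ to within $1/T$.

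For fixed $w$ we have $\mathbb E\widehat J(w)=J(w)$ and $\mathbb E\widehat C(w)\le\inf_q\mathbb E\widehat C_q(w)=C(w)$. Failure of (2) costs at most one. Hence

$$\mathbb EJ(\hat w)\ge\sup_wF_\lambda(w)-O(T^{-1/4}).\tag{6}$$

For $0<\varepsilon'<\varepsilon$, put $\lambda'=\lambda/(1-\varepsilon')$. Since $J\le1$,

$$\max\{0,F_{\lambda'}(w)\}\ge(1-\varepsilon')F_{\lambda'}(w)\ge F_\lambda(w)-\varepsilon'.\tag{7}$$

Returns are nonnegative, so (6) with weight $\lambda'$ gives (1) for large $T$. Let $\varepsilon'\uparrow\varepsilon$. □

## B Lookup Tasks

**Bounding entropy.** Suppose a finite unifilar controller has one idle state and $m$ phases, where phase $i$ contains $e^{d_i}$ states. Give the idle state reference mass $1-1/L$. Split the remainder equally among the phases and uniformly within each. For $L\ge2$,

$$TC(w)\le\frac{2T}L+\mathbb E\sum_{t\text{ not idle}}\big(d_{{\rm phase}(t)}+\log(mL)\big).\tag{8}$$

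**Passing to Gaussian controllers.** Place the states of a finite unifilar controller far apart on the real line. Decode $Y_t$ to the nearest state before applying the update or the head. As the spacing grows, the joint law of the trajectory and the clean states converges to the original one. Moreover, $C$ is at most the entropy of the pooled clean state. Thus the supremum of $F_\lambda$ over Gaussian controllers is at least the value of any finite unifilar controller. Lower bounds proved with such controllers hold for all three classes.

**What a controller can earn.** In a lookup task, consider the controller that enters the open regime and stores the query as it arrives. It then stores the unplayed part of the answer, and idles when finished or when there is no query. Its return is one. For $n=O(\sqrt T)$, equation (8) gives

$$F_\lambda(w)\ge1-\frac{\lambda p\chi n^2}{2T}-o(1).\tag{9}$$

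**What a learner can earn.** Draw $\theta$ uniformly. The $N$ scenarios reveal at most $N$ entries, and the others remain uniform. Let $c$ be the overall probability that the learned policy selects the calm regime. This choice precedes the announcement of a query, so

$$\mathbb EJ(\hat\pi)\le cJ_0+(1-c)(1-p)+Ne^{-n\chi}+|\mathcal A|^{-k}.\tag{10}$$

*Proof of the lower bound in Theorem 5.2.* Fix a small $\eta>0$. Take $p=1$, $J_0=0$ and $n=\lfloor\sqrt{2(1-\varepsilon-2\eta)T/(\lambda\chi)}\rfloor$. By (9), guarantee (1) requires return at least $2\eta-o(1)$. By (10), $N\ge\eta e^{n\chi}$ for large $T$. Let $\eta\downarrow0$. □

*Proof of Theorem 6.1.* Let $J_{\rm learn}$ be the best average return of a learner. We claim that

$$\max\{J_0,1-p\}-o(1)\le\mathbb E_\theta\sup_wF_\lambda(w)\le J_{\rm learn}+o(1)\le\max\{J_0,1-p\}+o(1).$$

The first inequality uses the constant controller that stays calm, together with (9) and $n\sim\ell/\chi$. The second is (6). The third is (10), since $Ne^{-n\chi}\le1/T$. Equation (10) also forces the stated limit of $c$ for a nearly optimal learner.

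Now let the controllers $w_\theta$ select the calm regime with average probability $c$. Changing $J_0$ affects neither their trajectories nor their complexity. Comparing with the task whose calm return is $1-p$, and applying the display to that task, gives

$$\mathbb E_\theta F_\lambda(w_\theta)\le 1-p+c\,\big(J_0-(1-p)\big)+o(1).$$

This forces the same limit of $c$. □

*Proof of Proposition 4.1.* (a) Take $p=1$, $J_0=0$ and $n=T-k-1$. Use a two-dimensional clean state. Its first coordinate stores the entire history injectively in $[0,\zeta]$. Its second coordinate is zero except at the $k+1$ decisions that matter, where it takes one of $|\mathcal A|$ widely spaced values to signal the correct action.

The return can be made $1-o(1)$. The two noise coordinates are independent, so the readout information is at most the sum of the coordinate informations. This is at most $\zeta^2/(2\sigma^2)+O(k\log T/T)$. Let $\zeta\to0$ and apply (10).

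(b) Reward only one uniformly random action string of length $T$. A time-dependent head plays it with constant memory, so $\sup F_\lambda=1$. A learner finds it in $N$ training episodes and one test episode with probability at most $(N+1)|\mathcal A|^{-T}$. □

## C The Universal Explorer

*Proof of Theorem 7.2.* Take $T$ large and put

$$b=L-\sqrt L,\qquad \gamma=\sqrt{\alpha\beta}/b,\qquad M_0=\lceil2(1+b/\beta)e^b\rceil.$$

**Construction.** A *table* on $M_0$ labels specifies a next label for each label, action and observation. It also specifies a rounded action distribution for each label, and one rounded restart distribution on labels. The logarithm of the number of tables is $O(M_0L)=O(T/L^2)$.

At the start of an episode, $\mu$ draws a table uniformly. It has two modes. When *blind*, it acts uniformly. When *tracking*, it updates a label and acts according to the table. It begins blind. Before each action, it does one of the following:

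- with probability $L^{-2}$, it becomes blind;
- with probability $L^{-2}$, it draws a label from the restart distribution and begins tracking;
- otherwise, it carries on in its current mode.

**A small core of states.** Fix $w$ and $q$, and write $u(z)=-\log q(z)\ge0$. A string of $j$ action–observation pairs leads a state $z_0$ through states $z_1,\dots,z_j$. Let $\Lambda=\prod_{i<j}|\mathcal A|\rho(a_i\mid z_i)$, where $a_i$ is the action taken at $z_i$. Put $z_j$ in the *core* whenever $0\le j\le b/\beta$ and

$$u(z_0)+j\beta-(\log\Lambda)_+\le b.\tag{11}$$

Condition (11) implies $1\le e^bq(z_0)e^{-j\beta}(1+\Lambda)$. For fixed $z_0$ and $j$, both $e^{-j\beta}$ and $e^{-j\beta}\Lambda$ sum to one over strings. Each $j$ therefore contributes at most $2e^b$ states, and the core has at most $M_0$ states.

Some table agrees with $w$ on all transitions within the core. It can be chosen to round the action distributions of $w$ there, and to give each core state $z$ restart probability at least $q(z)/(1+T^{-2})$.

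**The cost of a schedule.** Fix $\tau$ and put

$$u_t=u(y_t),\qquad g_t=\log\big(|\mathcal A|\rho(a_t\mid y_t)\big)\le\alpha,\qquad\Gamma(s,t)=\sum_{s\le i<t}g_i.$$

Choose any schedule that tracks only while $y_t$ is in the core. Bound $\mu[\tau]$ below by the contribution of the table above, this schedule, and correct restart labels. Each restart needs at most one later switch to blindness, and all steps without a switch together cost $O(T/L^2)$. Hence

$$\log\frac{w[\tau]}{\mu[\tau]}\le\sum_{t\text{ blind}}g_t+\sum_{s\text{ restart}}(u_s+4\log L)+O(T/L^2).\tag{12}$$

Cut the episode after each time $t$ at which $y_t$ is outside the core, and be blind at these times. For a resulting piece $I$, write $u(I)=\sum_{s\in I}u_s$. We schedule each piece separately.

First consider a piece $I=\{s_0,\dots,t\}$ that ends outside the core, and let $m=|I|$. Since (11) fails for the path from $y_s$ to $y_t$,

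$$u_s\ge b-\beta(t-s)+\Gamma(s,t)_+\qquad\text{for }s\in I\text{ with }\beta(t-s)\le b.\tag{13}$$

**Short pieces: $m<b/\beta$.** Stay blind. The cost is $B=\Gamma(s_0,t+1)\le\alpha m$, and we may assume $B>0$. We have $\Gamma(s,t)\ge B-\alpha(s-s_0+1)$. Summing (13) and comparing sums with integrals gives

$$u(I)\ge\sum_{j=0}^{m-1}(b-\beta j)+\sum_{i=1}^m(B-\alpha i)_+\ge\frac{bB}\alpha-\frac{\beta B^2}{2\alpha^2}+\frac{B^2}{2\alpha}-B.$$

Since $B/\alpha\le b/\beta$ and $\alpha+\beta\ge2\sqrt{\alpha\beta}$,

$$u(I)\ge B\Big(\frac{b(\alpha+\beta)}{2\alpha\beta}-1\Big)\ge B\Big(\frac1\gamma-1\Big).$$

The cost is thus at most $(1+o(1))\gamma\,u(I)$.

**Long pieces: $m\ge b/\beta$.** Either stay blind, or restart once at some $s<t$ and track through time $t-1$. The best choice costs at most $v+\alpha+4\log L$, where

$$v=\min\Big\{\Gamma(s_0,t),\ \min_{s_0\le s<t}\big(\Gamma(s_0,s)+u_s\big)\Big\}\le\alpha m.$$

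We claim that every $s\in I$ satisfies

$$u_s\ge\big(b-\beta(t-s)\big)_++\big(v-\alpha(s-s_0)\big)_+.\tag{14}$$

If $\beta(t-s)\le b$, use (13) and $\Gamma(s,t)=\Gamma(s_0,t)-\Gamma(s_0,s)\ge v-\alpha(s-s_0)$. Otherwise $s<t$ and the first term vanishes. The claim then follows from $u_s\ge0$ and $u_s\ge v-\Gamma(s_0,s)$.

Summing (14) and applying the arithmetic–geometric mean inequality gives

$$u(I)\ge\frac{b^2}{2\beta}+\frac{v_+^2}{2\alpha}\ge\frac{v_+}\gamma.$$

Also $\gamma u(I)\ge\gamma b^2/(2\beta)=\Omega(L)$, which dominates $\alpha+4\log L$. The cost is again at most $(1+o(1))\gamma\,u(I)$.

**The final piece.** There may be one last piece $I=\{s_0,\dots,T-1\}$ entirely inside the core. Define $v$ as above with $t=T$. Then $u_s\ge(v-\alpha(s-s_0))_+$ on $I$, so $u(I)\ge v_+^2/(2\alpha)$. Its cost is at most

$$\sqrt{2\alpha\,u(I)}+4\log L\le\gamma\,u(I)+\frac\alpha{2\gamma}+4\log L=\gamma\,u(I)+O(L).$$

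Sum these costs in (12) and use $b\sim L$. □

## D Learning from Online Episodes

All estimates in this appendix are uniform in $\lambda$.

**Lemma D.1 (Coverage).** *Put $c_*=\sqrt{\alpha\beta}$ for discrete unifilar controllers and $c_*=\beta$ for all controllers. There are a policy $\mu$ and a number $\kappa\ge1$ with*

$$\log\kappa\le(1+o(1))\frac{c_*T}{\lambda L}+O(T/L^2)$$

*such that every controller in the class, in every environment, satisfies*

$$P_w\{w[\tau]>\kappa\,\mu[\tau]\}\le\lambda C(w).$$

*Proof.* For a discrete unifilar controller, $\sum_t u(Y_t)$ is nonnegative with mean $TC_q(w)$. It exceeds $T/\lambda$ with probability at most $\lambda C_q(w)$. Apply Theorem 7.2 and take the infimum over $q$.

For a general controller, put $n=\lfloor b/\beta\rfloor$ with $b=L-\sqrt L$. Let $w^\circ$ follow $w$, except that it draws $Y_t$ afresh from $q$ at the times in one residue class modulo $n$. For the best residue class, the chain rule and data processing give

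$$D_{\rm KL}(P_w\|P_{w^\circ})\le TC_q(w)/n.$$

By (4), $\log(w[\tau]/w^\circ[\tau])$ exceeds $1+T/(\lambda n)$ with $P_w$-probability at most $\lambda C_q(w)$.

The action distribution of $w^\circ$ depends only on the symbols since the latest fresh draw. It follows the same rule in every block, and one further rule before the first draw. These rules comprise $O(e^b)$ distributions on $\mathcal A$. Let $\mu$ draw a residue class and rounded rules uniformly, and follow them. Then

$$\mu[\tau]\ge w^\circ[\tau]\,e^{-O(e^bL)},\qquad e^bL=O(T/L^2).$$

Neither $\mu$ nor the resulting $\kappa$ depends on $q$, so we may again take the infimum. □

**Lemma D.2 (A finite set of candidates).** *There is a finite policy class $\Pi$, depending only on $T$ and the alphabets, with $\log\log|\Pi|=O(T^{2/3})$ and the following property. For every environment and controller $w$, some $\pi\in\Pi$ satisfies*

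$${\rm TV}(P_w,P_\pi)=O\big((1+C(w))T^{-1/3}\big).$$

*Proof.* Assume $C(w)<\infty$ and choose $q$ with $C_q(w)\le C(w)+1$. Put $m=\lceil T^{2/3}\rceil$ and $n=\lceil T^4e^{4m}\rceil$. Call the times in one residue class modulo $m$, within $\{0,\dots,T-2\}$, *cuts*. By (4) and averaging, we can choose the class so that

$$\sum_{\text{cuts }s}\Pr\{\iota_s>m\text{ or }\iota_{s+1}>m\}\le\frac{2TC_q(w)}{m(m-1)}.\tag{15}$$

**Replacing memory at the cuts.** Draw particles $z_1,\dots,z_n$ independently from $q$, with empirical law $\hat q$. Write $\bar r=\min\{r,e^m\}$. At a cut with input $S$, put $Z=n^{-1}\sum_i\bar r_S(z_i)$. The modified controller takes $z_i$ as its memory with probability $\bar r_S(z_i)/(n\max\{1,Z\})$, and gives any remaining probability to $z_1$. At other times it follows $w$.

Condition on the visible history $H$ and the input $S$ at a cut $s$. We compare the two laws of $(A_s,X_{s+1},Y_{s+1})$. For a measure $\nu$, let $\Phi(\nu)$ have density

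$$\Pr(x\mid H,a)\int\bar r_S(y)\,\rho(a\mid y)\,\bar r_{(y,a,x)}(y')\,\nu(dy)$$

at $(a,x,y')$, relative to counting measure and $q(dy')$.

The original law dominates $\Phi(q)$. The mass of $\Phi(q)$ is at least $1-p_s$, where $p_s$ is the conditional probability of the event in (15). The modified law dominates $\Phi(\hat q)/\max\{1,Z\}$, and $\Phi(\hat q)$ has mass at most $Z$. The total variation distance between the two laws is therefore at most

$$p_s+\|\Phi(q)-\Phi(\hat q)\|_1+(Z-1)_+.$$

The integrand defining $\Phi$ lies in $[0,e^{2m}]$, and $\mathbb EZ\le1$. By the variance bound for an empirical mean, the last two terms have total expectation at most $(|\mathcal A|+1)e^{2m}/\sqrt n=O(T^{-2})$ over the particles.

Given the visible history, the future depends on past memory only through $Y_{s+1}$. Couple the two runs successively at the cuts. The probability that the coupling fails is at most the sum of the conditional distances, averaged under the original run. That run is independent of the particles. By (15), some particle set gives trajectory distance $O((1+C(w))T^{-1/3})$.

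**Counting.** Under the modified controller, the law of each action or new particle index is determined by the time, the latest particle index, and the symbols since the latest cut. Before the first cut, it is determined by the time and the symbols since the start. These laws do not depend on the environment, which sees only actions.

There are $O(Tne^{(m+2)\beta})$ such laws, each on at most $\max\{n,|\mathcal A|\}$ points. An episode uses at most $2T$ draws, so rounding them all changes the trajectory law by at most $2/T$. Let $\Pi$ contain all rounded machines of this form, over all residue classes. Then $\log|\Pi|=\exp O(T^{2/3})$. □

*Proof of the upper bounds in Theorem 7.1 and Corollary 7.1.* Use (3) with $N=\lceil T\kappa\log(2|\Pi|)\rceil$. Each summand lies in $[0,\kappa]$ and has mean

$$J_\kappa(\pi)=\sum_\tau\min\{P_\pi(\tau),\kappa P_\mu(\tau)\}\,\mathbb E[G\mid\tau]\le J(\pi)\le1.$$

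Its variance is therefore at most $\kappa$. Bernstein's inequality and a union bound show that the expected maximum estimation error over $\Pi$ is $O(T^{-1/2})$. Thus

$$\mathbb EJ(\hat\pi)\ge\max_{\pi\in\Pi}J_\kappa(\pi)-O(T^{-1/2}).$$

Controllers with $C(w)>1/\lambda$ have negative objective and can be ignored. For any other $w$, Lemma D.1 gives $J_\kappa(w)\ge F_\lambda(w)$. Also $J_\kappa(\pi)\ge J_\kappa(w)-{\rm TV}(P_w,P_\pi)$. Lemma D.2 now gives

$$\mathbb EJ(\hat\pi)\ge\sup_wF_\lambda(w)-O\big((1+1/\lambda)T^{-1/3}\big),\qquad\log N\le(1+o(1))\frac{c_*T}{\lambda L}+O(T/L^2).$$

For fixed $\lambda$, apply this with $\lambda'$ as in (7) and let $\varepsilon'\uparrow\varepsilon$. If instead $\lambda L\to\infty$, the display gives error $o(1)$ with $\log N=o(T)$. □

## E The Online Lower Bound

*Proof of the lower bounds in Theorem 7.1 and Corollary 7.1.* **Task.** Fix a small $\eta>0$ and put

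$$n=\lceil L/\beta\rceil,\qquad k=\lceil L/\sqrt{\alpha\beta}\rceil.$$

The episode begins with $R$ rounds of $n+k$ steps, where $R(n+k)<T$. Number the steps of a round from zero. The observation at step 0 is a symbol meaning "continue", and those at steps $1,\dots,n$ are independent and uniform. The observation after the last round means "stop". All other observations are constant.

A round's *address* consists of its first $n$ actions and its $n$ random observations. Its *answer* consists of its last $k$ actions. An unknown table $\theta$ maps addresses to answers. The return is one if every answer is correct and at least $(1-\eta)R$ distinct addresses occur. It is zero otherwise.

**A simple controller succeeds.** In each round, the controller plays $n$ uniform actions while storing the growing address. It then stores only the unplayed part of the correct answer. It idles after "stop", so it needs no round counter.

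Its addresses are independent and uniform on at least $T$ values. The expected number of repeats is at most $R^2/T=o(R)$, so its return is $1-o(1)$. In one round, the logarithms of the phase sizes sum to

$$\frac{\beta n(n-1)}2+\frac{\alpha k(k+1)}2=(1+o(1))\frac{L^2}\beta.$$

There are $n+k=O(L)$ phases, so (8) gives

$$C(w)\le(1+o(1))\frac{RL^2}{\beta T}+\frac2L.\tag{16}$$

**Every learner is slow.** Draw $\theta$ uniformly. Any fixed trajectory wins with probability at most $e^{-(1-\eta)Rk\alpha}$, because it must match that many independent table entries.

Run a learner for $N$ episodes and its output for one more, with every reported return replaced by zero. These trajectories are independent of $\theta$. The real run agrees with this run until its first win. Therefore

$$\mathbb EJ(\hat\pi)\le(N+1)\,e^{-(1-\eta)Rk\alpha}.\tag{17}$$

**Choice of $R$.** For Theorem 7.1, take $R=\lfloor(1-\varepsilon-2\eta)\beta T/(\lambda L^2)\rfloor$. By (16), guarantee (1) requires return at least $2\eta-o(1)$. By (17),

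$$\log N\ge(1-o(1))(1-\eta)(1-\varepsilon-2\eta)\frac{\sqrt{\alpha\beta}\,T}{\lambda L}.$$

Let $\eta\downarrow0$.

For Corollary 7.1, suppose $\lambda L$ is bounded along a subsequence. Take $R=\lfloor\zeta T/L\rfloor$ for a sufficiently small constant $\zeta>0$. The rounds fit in the episode, and (16) gives $F_\lambda(w)\ge(1+\varepsilon)/2$ for large $T$. Equation (17) then gives $\log N=\Omega(T)$ along that subsequence.

The controller is finite and unifilar, so Appendix B extends both bounds to all three classes. □
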